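# Stationarity in Stochastic Mathematical Programs with Complementarity Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study here-and-now stochastic programs with linear complementarity constraints, recourse, and finitely many scenarios. Lin and Fukushima eliminated the recourse variables and showed that, under the MPEC linear independence constraint qualification, the stationary points of the reduced problem correspond to the B-stationary points of the original problem with least recourse. We give a short proof that uses the inverse function theorem and requires no multiplier rule or conversion of multipliers. One implication holds without any constraint qualification, and the other under a weaker independence condition. We also prove the convergence theorems for their two smoothed penalty methods by a single argument, under the original hypotheses.

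**Key Words.** stochastic mathematical program with equilibrium constraints, here-and-now model, vanishing constraints, B-stationarity, smoothed penalty method.

## 1 Introduction

A mathematical program with equilibrium constraints (MPEC) is usually solved through a reformulation. Since algorithms generally find only stationary points, one needs to know that the reformulation preserves stationarity. Lin and Fukushima [11] studied this question for the here-and-now problem

$$
\begin{array}{ll}
\text{minimize} & f(x,y)+\sum_{\ell=1}^L p_\ell d^Tz_\ell\\
\text{subject to} & g(x,y)\le0,\quad h(x,y)=0,\\
&0\le y\perp(N_\ell x+M_\ell y+q_\ell+z_\ell)\ge0,\\
&z_\ell\ge0,\qquad \ell=1,\dots,L.
\end{array}\tag{1.1}
$$

Here $x\in\Re^n$, $y\in\Re^m$, and $f,g,h$ are continuously differentiable. Scenario $\ell$ has probability $p_\ell>0$, data $N_\ell,M_\ell,q_\ell$, and recourse variable $z_\ell\in\Re^m$. All entries of $d$ are positive.

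The central result, Theorem 4.1 of [11], identifies B-stationarity for this MPEC with stationarity for a nonsmooth program in $(x,y)$ alone, under the MPEC linear independence constraint qualification (MPEC-LICQ). Its proof starts from the multiplier characterization of B-stationarity due to Scheel and Scholtes [12]. It then constructs each system of multipliers from the other and checks them through ten cases.

We replace this argument with one observation. When the functions that vanish at the given point are taken as coordinates, the set in the stationarity condition becomes a product of intervals. If it misses the origin, then one of the intervals misses zero, and the corresponding coordinate curve is a feasible curve of descent.

Several ingredients have precedents. The elimination of recourse is from [11]. The reduced constraints are vanishing constraints in the sense of Achtziger and Kanzow [1], for which Hoheisel and Kanzow [9] obtained optimality conditions through the Guignard constraint qualification. Flegel and Kanzow [6] derived MPEC optimality conditions from the Fritz John theorem. These approaches treat smooth objectives and rest on a multiplier rule. Closest in subject, Hegerhorst-Schultchen, Kirches and Steinbach [8] compared nonsmooth programs with their complementarity counterparts. Our Lemmas 3.1 and 3.2 are analogous to their comparisons, while their equivalence of multiplier conditions is proved by matching multipliers. Using active constraints as coordinates is a classical device, applied to complementarity and vanishing constraints in [10, 5]. Our contribution is the interval argument, which handles the nonsmooth objective and the degenerate constraints together.

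Section 2 derives the reformulation, and Section 3 proves the main theorem. Section 4 treats the penalty methods. No result of [11] is assumed.

We write $w=(x,y)$ and $t_+=\max\{t,0\}$. The $i$th entry of $y$ is $y[i]$, the $i$th unit vector is $e_i$, and $\nabla$ denotes the transposed Jacobian. A vector is *tangent* to a set at $w$ if it is a limit of $(w^k-w)/t_k$ with $w^k$ in the set and $t_k\downarrow0$. The subdifferential of $t_+$ is denoted by $H(t)$. It equals $\{0\}$, $[0,1]$, or $\{1\}$ according as $t<0$, $t=0$, or $t>0$.

## 2 Reformulations

Following [11], we put (1.1) in standard MPEC form by giving each scenario a copy $y_\ell$ of $y$. The variable is then $W=(w,y_1,\dots,y_L,z_1,\dots,z_L)$, and the problem is

$$
\begin{array}{ll}
\text{minimize} & \Phi(W):=f(w)+\sum_{\ell} p_\ell d^Tz_\ell\\
\text{subject to} & g(w)\le0,\quad h(w)=0,\\
&y_\ell-y=0,\quad y_\ell\ge0,\quad z_\ell\ge0,\\
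&N_\ell x+M_\ell y_\ell+q_\ell+z_\ell\ge0,\qquad \ell=1,\dots,L,\\
&\sum_\ell y_\ell^T(N_\ell x+M_\ell y_\ell+q_\ell+z_\ell)=0.
\end{array}\tag{2.1}
$$

For each pair $j=(\ell,i)$, put

$$
b_j(w)=(N_\ell x+M_\ell y+q_\ell)[i],\qquad c_j=p_\ell d[i]>0.
$$

The reduced problem is

$$
\begin{array}{ll}
\text{minimize} & F(w):=f(w)+\sum_j c_j(-b_j(w))_+\\
\text{subject to} & g(w)\le0,\quad h(w)=0,\quad y\ge0,\\
&y[i]\,b_j(w)\le0\quad\text{for all } j=(\ell,i).
\end{array}\tag{2.2}
$$

These are problems (4.12) and (4.3) of [11]. Let $\mathcal F$ be the feasible set of (2.2). We write its constraints as $G_r(w)\le0$, where $G_r$ runs through

$$
g_i,\qquad h_i,\qquad -h_i,\qquad -y[i],\qquad y[i]\,b_{(\ell,i)}.
$$

Let $\Lambda(w)$ be the point $W$ obtained from $w$ by setting $y_\ell=y$ and $z_\ell[i]=(-b_{(\ell,i)}(w))_+$.

**Lemma 2.1** *If $W$ is feasible for (2.1), then its component $w$ lies in $\mathcal F$ and $\Phi(W)\ge F(w)$. If $w\in\mathcal F$, then $\Lambda(w)$ is feasible for (2.1) and $\Phi(\Lambda(w))=F(w)$.*

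*Proof:* Let $j=(\ell,i)$. Feasibility of $W$ gives $z_\ell[i]\ge(-b_j)_+$ and $y[i]b_j=-y[i]z_\ell[i]\le0$. For $w\in\mathcal F$, we have $b_j+(-b_j)_+=(b_j)_+\ge0$ and $y[i](b_j)_+=(y[i]b_j)_+=0$. ∎

Thus the solutions of (2.2) are exactly the $w$-components of the solutions of (2.1).

**Remark 2.1** In [11], problem (2.2) is reached through the recourse function

$$
Q=\sup_{\pi,t}\{-(\pi+ty)^Tb\mid \pi+ty\le d,\ \pi\ge0\},\qquad b=N_\ell x+M_\ell y+q_\ell.
$$

For $y\ge0$, the vectors $\pi+ty$ fill the set $\{v\le d\mid v[i]\ge0\text{ whenever }y[i]=0\}$, as one sees by taking $t$ sufficiently negative. Maximizing coordinatewise gives $Q=\sum_i d[i](-b[i])_+$ if all $y[i]b[i]\le0$, and $Q=+\infty$ otherwise. Hence, when $\mathcal F\ne\emptyset$, Lemma 2.1 also yields the equivalence in [11, Theorem 3.3].

## 3 Equivalence of Stationary Points

Fix $w^*\in\mathcal F$, put $W^*=\Lambda(w^*)$, and let $\mathcal T$ be the tangent cone of $\mathcal F$ at $w^*$. The subdifferential of $F$ is

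$$
\partial F(w)=\nabla f(w)-\sum_j c_jH(-b_j(w))\nabla b_j .
$$

The following two definitions are those of [11]. The free multiplier of $h_i$ appears here as a difference of two nonnegative multipliers.

**Definition 3.1** The point $w^*$ is *stationary* for (2.2) if

$$
0\in S:=\partial F(w^*)+\sum_{r:\,G_r(w^*)=0}[0,\infty)\,\nabla G_r(w^*).\tag{3.1}
$$

**Definition 3.2** The point $W^*$ is *B-stationary* for (2.1) if $\nabla\Phi(W^*)^TV\ge0$ for every $V$ tangent to the feasible set of (2.1) at $W^*$. The *MPEC-LICQ* holds at $W^*$ if, with the last equation of (2.1) omitted, the gradients of the equality constraints and active inequality constraints are linearly independent.

We shall need only the following condition.

> **(LI)** The members of the list $g_i,\ h_i,\ y[i],\ b_j$ that vanish at $w^*$ have linearly independent gradients at $w^*$.

**Lemma 3.1** *The MPEC-LICQ at $W^*$ implies (LI).*

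*Proof:* Gradients are linearly independent exactly when the corresponding directional derivatives can be prescribed arbitrarily by a choice of direction. In (2.1), prescribe derivative zero for every $y_\ell-y$ and every active $z_\ell[i]$.

If $y^*[i]=0$, then $y_1[i]$ is active and has the same derivative as $y[i]$. If $b_{(\ell,i)}(w^*)=0$, then both $z_\ell[i]$ and $(N_\ell x+M_\ell y_\ell+q_\ell+z_\ell)[i]$ are active, so the latter has the same derivative as $b_{(\ell,i)}$. These derivatives, together with those of $h$ and the active $g_i$, can still be prescribed arbitrarily. ∎

Suppose that $t_k\downarrow0$ and $(w^k-w^*)/t_k\to v$. The corresponding difference quotients of $(-b_j)_+$ tend to $\max\{-\tau\nabla b_j^Tv\mid\tau\in H(-b_j(w^*))\}$. Hence the difference quotients of $\Lambda$ converge, and those of $F$ tend to

$$
F'(w^*;v)=\max_{\zeta\in\partial F(w^*)}\zeta^Tv.\tag{3.2}
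$$

**Lemma 3.2** *The point $W^*$ is B-stationary if and only if $F'(w^*;v)\ge0$ for all $v\in\mathcal T$.*

*Proof:* Apply Lemma 2.1 to the sequences defining tangent vectors. If $w^k$ defines $v\in\mathcal T$, then $\Lambda(w^k)$ defines a tangent vector $V$ at $W^*$ with $\nabla\Phi(W^*)^TV=F'(w^*;v)$. Conversely, if $W^k$ defines a tangent vector $V$ at $W^*$, then the components $w^k$ define some $v\in\mathcal T$. The inequality $\Phi(W^k)-\Phi(W^*)\ge F(w^k)-F(w^*)$ gives $\nabla\Phi(W^*)^TV\ge F'(w^*;v)$. ∎

We now prove the main theorem, which contains [11, Theorem 4.1].

**Theorem 3.1** *Let $w^*\in\mathcal F$ and $W^*=\Lambda(w^*)$.*

*(a) If $w^*$ is stationary for (2.2), then $W^*$ is B-stationary for (2.1).*

*(b) The converse holds under (LI), and in particular under the MPEC-LICQ at $W^*$.*

*Proof:* (a) By (3.1), some $\zeta\in\partial F(w^*)$ is a nonpositive combination of the active gradients $\nabla G_r(w^*)$. Every $v\in\mathcal T$ satisfies $\nabla G_r(w^*)^Tv\le0$ for these $r$. Hence $F'(w^*;v)\ge\zeta^Tv\ge0$, and Lemma 3.2 applies.

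(b) Add affine functions to the vanishing functions in (LI) to obtain a map $u=(u_1,\dots,u_{n+m})$ such that $u(w^*)=0$ and the vectors $\nabla u_\alpha(w^*)$ form a basis. By the inverse function theorem, $u$ has a continuously differentiable local inverse. Each active $G_r$ has the form

$$
\kappa u_\alpha\ \text{ with }\kappa\in C^1,\ \kappa(w^*)\ne0,
\qquad\text{or}\qquad
u_\alpha u_\beta\ \text{ with }\alpha\ne\beta.\tag{3.3}
$$

The second form occurs when both factors of $y[i]b_j$ vanish at $w^*$.

By (3.3), each active gradient is a multiple, possibly zero, of one basis vector. Also, $H(-b_j(w^*))$ is a singleton unless $b_j$ is one of the $u_\alpha$. Thus $S$ is a point plus a sum of segments and rays parallel to basis vectors. That is,

$$
S=\sum_{\alpha=1}^{n+m}I_\alpha\nabla u_\alpha(w^*)
$$

for some nonempty intervals $I_\alpha\subseteq\Re$.

Suppose that $0\notin S$. Then some $I_\alpha$ misses zero, so $\sigma I_\alpha\subseteq(-\infty,0)$ for a sign $\sigma\in\{-1,1\}$. Consider the coordinate curve

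$$
w(t)=u^{-1}(\sigma te_\alpha),\qquad v=w'(0).
$$

Since $\nabla u(w^*)^Tv=\sigma e_\alpha$, we have $\zeta^Tv<0$ for every $\zeta\in S$. The set $S$ contains $\partial F(w^*)$, and it is unchanged by adding the ray generated by any active gradient. Therefore

$$
F'(w^*;v)<0,\qquad \nabla G_r(w^*)^Tv\le0\quad\text{for all active }r.\tag{3.4}
$$

It remains to check that $w(t)\in\mathcal F$ for small $t\ge0$. Inactive constraints hold by continuity. All coordinates other than $u_\alpha$ vanish on the curve, so by (3.3) an active $G_r$ vanishes there too, unless $G_r=\kappa u_\alpha$ with $\kappa(w^*)\ne0$. In that case $\sigma\kappa(w^*)=\nabla G_r(w^*)^Tv$ is nonzero, hence negative by (3.4). It follows that $G_r(w(t))=t\sigma\kappa(w(t))\le0$ for small $t\ge0$.

Thus $v\in\mathcal T$ and $F'(w^*;v)<0$. By Lemma 3.2, $W^*$ is not B-stationary. The assertion about the MPEC-LICQ follows from Lemma 3.1. ∎

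**Example 3.1** Condition (LI) is strictly weaker than the MPEC-LICQ. Whenever $L\ge2$ and some $y^*[i]=0$, the four active functions

$$
y_1[i],\qquad y_2[i],\qquad y_1[i]-y[i],\qquad y_2[i]-y[i]
$$

have dependent gradients, so the MPEC-LICQ fails. Now take $n=m=1$, $L=2$, $b_{(1,1)}=x$ and $b_{(2,1)}=x+1$, with no $g$ or $h$. At $w^*=(0,0)$ the vanishing functions are $x$ and $y$, so (LI) holds.

## 4 Smoothed Penalty Methods

Let $\phi_\epsilon(t)=\frac12(t+\sqrt{t^2+\epsilon^2})$, so that $\phi_0(t)=t_+$. Both methods of [11] penalize a set $P$ of constraints and retain the others. Their subproblems are

$$
\begin{array}{ll}
\text{minimize}&\displaystyle\Psi_{\epsilon,\rho}(w):=f(w)+\sum_jc_j\phi_\epsilon(-b_j(w))+\rho\sum_{r\in P}\phi_\epsilon(G_r(w))\\
\text{subject to}&\text{the retained constraints.}
\end{array}\tag{4.1}
$$

**Method SP-I** penalizes the products $y[i]b_j$ and retains $g\le0$, $-y\le0$, $h=0$.

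**Method SP-II** penalizes every $G_r$ and retains nothing. The penalty $\sqrt{h_i^2+\epsilon^2}$ used in [11] equals $\phi_\epsilon(h_i)+\phi_\epsilon(-h_i)$, so it needs no separate treatment.

Let $C$ be the vector of retained constraint functions, which is $(g,-y,h)$ for SP-I and empty for SP-II. Call a multiplier $\eta$ *admissible at $w$* if its inequality components are nonnegative and vanish for the constraints inactive at $w$. A feasible point $w$ of (4.1) is *stationary* if, for some admissible $\eta$,

$$
0=\nabla\Psi_{\epsilon,\rho}(w)+\nabla C(w)\eta\qquad(\epsilon>0),\tag{4.2}
$$

$$
0\in\partial F(w)+\rho\sum_{r\in P}H(G_r(w))\nabla G_r(w)+\nabla C(w)\eta\qquad(\epsilon=0).\tag{4.3}
$$

Condition (4.3) is the definition in [11] with the Clarke subdifferential of the penalty written out; see [4, Section 2.3].

The first result gives Theorems 4.2 and 4.4 of [11].

**Theorem 4.1** *Let $w^*\in\mathcal F$, and consider either method. If $w^*$ is stationary for (2.2), then (4.3) holds at $w^*$ for all sufficiently large $\rho$. If (4.3) holds at $w^*$ for some $\rho>0$, then $w^*$ is stationary for (2.2).*

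*Proof:* The set $\rho H(G_r(w^*))$ is $[0,\rho]$ for an active constraint and $\{0\}$ for an inactive one. So (4.3) is (3.1) with the extra requirement that the multipliers indexed by $P$ be at most $\rho$. ∎

The second gives Theorems 4.3 and 4.5 of [11]. Its proof condenses the limiting argument used there. The first step is an instance of what is now called gradient consistency [3, 2].

Recall that the Mangasarian–Fromovitz constraint qualification (MFCQ) holds for the retained constraints at $w^*$ if the $\nabla h_i(w^*)$ are linearly independent and some vector $\bar v$ orthogonal to them has negative inner product with every active inequality gradient.

**Theorem 4.2** *Let $\epsilon_k>0$, $\epsilon_k\to0$ and $\rho_k\to\bar\rho\in(0,\infty)$. Let $w^k$ be stationary for (4.1) with parameters $(\epsilon_k,\rho_k)$, and let $w^*$ be an accumulation point of $\{w^k\}$. For SP-I, assume that the retained constraints satisfy the MFCQ at $w^*$. Then $w^*$ is stationary for (4.1) with parameters $(0,\bar\rho)$. If also $w^*\in\mathcal F$, then $w^*$ is stationary for (2.2) and $\Lambda(w^*)$ is B-stationary for (2.1).*

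*Proof:* Pass to a subsequence with $w^k\to w^*$. The retained constraints hold at $w^*$ by continuity. The derivative

$$
\phi_\epsilon'(t)=\tfrac12\Big(1+\frac{t}{\sqrt{t^2+\epsilon^2}}\Big)
$$

lies in $[0,1]$. As $(\epsilon,t)\to(0,t^*)$, it tends to $1$ if $t^*>0$ and to $0$ if $t^*<0$, so its limit points always lie in $H(t^*)$. Along a further subsequence, therefore,

$$
\nabla\Psi_{\epsilon_k,\rho_k}(w^k)\to\zeta\in\partial F(w^*)+\bar\rho\sum_{r\in P}H(G_r(w^*))\nabla G_r(w^*).
$$

For SP-II, (4.2) gives $\zeta=0$, which is (4.3).

For SP-I, let $\eta^k$ be the multiplier in (4.2). Dividing by $1+\|\eta^k\|$ and taking a subsequential limit gives

$$
\tau\zeta+\nabla C(w^*)\eta=0,\qquad \tau\ge0,\qquad\tau+\|\eta\|=1,
$$

with $\eta$ admissible at $w^*$. If $\tau=0$, taking the inner product with $\bar v$ shows that the inequality components of $\eta$ vanish. Independence of the $\nabla h_i(w^*)$ then gives $\eta=0$, a contradiction. Hence $\tau>0$, and (4.3) holds with multiplier $\eta/\tau$.

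The last assertion follows from Theorems 4.1 and 3.1(a). ∎

## 5 Conclusions

For finitely many scenarios, the stationarity theorem of Lin and Fukushima follows from the inverse function theorem and the fact that an interval missing zero has a constant sign. Stationarity for the reduced problem always implies B-stationarity for the MPEC, and the converse holds under (LI). As a consequence, under the hypotheses of Theorem 4.2, feasible accumulation points of either penalty method yield B-stationary points even where the MPEC-LICQ fails.
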